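# Space lower bounds for counting triangles in data streams using threshold oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much space a streaming algorithm can save by learning, for every edge, something about the number of triangles that contain it. Jowhari and Rahmati introduced an oracle that tells whether this number is positive, and combined it experimentally with a heavy-edge oracle. We consider their oracle together with an arbitrary set of error-free heaviness thresholds, on insertion-only streams of at most $m$ edges in arbitrary order.

For every such oracle we prove an explicit one-pass lower bound. We match it, up to logarithmic factors and a constant factor in the relative error, whenever the oracle fails to determine accurately some count of size at most $\sqrt m$. In particular, if all counts below $\theta\le\sqrt m$ are revealed exactly and the others are reported only as heavy, the worst-case one-pass space for small constant error is $\tilde\Theta(m/\theta^2+\sqrt{m/\theta})$.

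We also show that the two-pass $\tilde O(\sqrt m)$ bound of Jowhari and Rahmati is optimal for their oracles. One suitable heavy-edge threshold reduces it to $\tilde O(m^{1/3})$, and no single threshold allows $o(m^{1/4})$ space in a constant number of passes.

## 1. Introduction

The number of triangles is a basic measure of clustering in a network. When the network is too large to store, one may try to estimate this number while its edges pass by in a stream. This problem goes back to Bar-Yossef et al. [1]. In the worst case it requires space linear in the number of edges [3], so sublinear algorithms need either a promise about the graph or some additional information.

Chen et al. [5] supplied such information through a heavy-edge oracle, which tells whether an edge lies in more than a given number of triangles. Jowhari and Rahmati [9] proposed the edge-triangle oracle, which tells whether an edge lies in any triangle. They proved space bounds for this oracle, with and without access to degrees. Their experiments use the edge-triangle and heavy-edge oracles together.

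Both oracles compare the triangle count of an edge with a threshold. With all possible thresholds the problem is trivial, because the counts of the edges add up to three times the answer. We study the range between these extremes. Our main construction shows that the problem remains polynomially hard even when the oracle gives the exact count of all but a polynomially small fraction of the edges. The results are described in section 1.3.

### 1.1. Preliminaries

The input is a simple graph with at most $m$ edges, presented in arbitrary order without deletions. The algorithm knows $m$, and vertex names have $O(\log m)$ bits. We write $T$ for the number of triangles and $t_e$ for the number containing the edge $e$. The maximum degree is $\Delta$, and the maximum numbers of triangles on an edge and on a vertex are $\Delta_E$ and $\Delta_V$.

An algorithm has *error $\epsilon$* if on every input its output is within $\epsilon T$ of $T$ with probability at least $2/3$. Space is measured in bits, in the worst case over all inputs. A tilde hides factors polylogarithmic in $m$ and $1/\epsilon$.

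**Definition 1.1 (Threshold Oracle).** Partition $\{0,\dots,m\}$ into intervals, called *cells*, one of which is $\{0\}$. Given an edge $e$, the threshold oracle of this partition returns the cell $[a_e,b_e]$ containing $t_e$.

This is the edge-triangle oracle together with any collection of heavy-edge oracles. It takes no space and may be queried on any pair of vertices at any time. Its answers on non-edges are arbitrary. A *degree oracle* returns the degree of a given vertex.

**Definition 1.2 (Wide Cells).** Fix $0<\eta\le 1/4$. A cell $[a,b]$ with $a\ge1$ is *wide* if $b\ge(1+\eta)a$, and *narrow* otherwise. Edges are called wide or narrow according to their cells. The smallest left endpoint of a wide cell is denoted by $\theta$.

If no cell is wide, then $\frac13\sum_e a_e$ already has error $\eta$. We therefore assume that $\theta$ exists.

We use three known bounds for public-coin protocols that succeed with probability $2/3$.

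**Lemma 1.3.** *Let Alice hold $x\in\{0,1\}^n$. In (a) and (c), let $4\mid n$.*

*(a) (Boolean Hidden Matching [7, 14].) Bob holds a perfect matching of $[n]$, written as an involution $\rho$, and the bits $y_i=x_i\oplus x_{\rho(i)}\oplus z$ for an unknown bit $z$. To find $z$ from one message of Alice, he needs $\Omega(\sqrt n)$ bits.*

*(b) (Index [11].) Bob holds $i\in[n]$. To find $x_i$ from one message of Alice, he needs $\Omega(n)$ bits.*

*(c) (Disjointness [12].) Bob holds $y\in\{0,1\}^n$, both strings have weight $n/4$, and $\sum_i x_iy_i\in\{0,1\}$. Finding this sum requires $\Omega(n)$ bits in any number of rounds.*

### 1.2. Previous Work

Table 1 lists the closest results. The error is constant except in the last row, and each lower bound holds in the parameter range given in its source.

**Table 1.** Previous bounds for arbitrary order streams.

| Ref. | Year | Space | Pass | Oracle |
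|---|---|---|---|---|
| [3] | 2013 | $\Omega(m\Delta_E/T)$ | 1 | – |
| [4] | 2016 | $\Omega(m^3/T^2)$ | 1 | – |
| [10] | 2017 | $\Omega(m\sqrt{\Delta_V}/T)$ | 1 | – |
| [2] | 2017 | $\Omega(\min\{m/\sqrt T,\ m^{3/2}/T\})$ | $O(1)$ | – |
| [8] | 2021 | $\tilde O(m(\Delta_E+\sqrt{\Delta_V})/T)$ | 1 | – |
| [5] | 2022 | $\tilde O(m/\sqrt T+\sqrt m)$ | 1 | heavy-edge |
| [5] | 2022 | $\Omega(\min\{m/\sqrt T,\ m^{3/2}/T\})$ | 1 | heavy-edge |
| [9] | 2025 | $\tilde O(\Delta)$ | 1 | edge-triangle |
| [9] | 2025 | $\tilde O(\sqrt m)$ | 2 | edge-triangle + degree |
| [13] | 2026 | $\Omega(\min\{m,\ mn/(\epsilon^2T)\})$, $n$ vertices | 1 | – |

The nearest lower bound is that of Chen et al. [5, Theorem C.2]. It allows one threshold and concerns distinguishing triangle-free graphs from graphs with many triangles, which an edge-triangle oracle does immediately.

Adding a private triangle to every edge hides an instance from the edge-triangle oracle, but not from an oracle that reports small counts exactly. One can hide the counts by also blowing up every vertex $\theta$ times. This multiplies the number of edges by $\theta^2$, and turns the $\Omega(\sqrt m)$ bound of [10] into only $\Omega(\sqrt m/\theta)$. Our construction gives $\Omega(\sqrt{m/\theta})$, and it leaves almost all counts visible.

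### 1.3. Our Results

For a threshold oracle define the following quantities, where the maxima range over all cells $[a,b]\ne\{0\}$:

$$
\Phi=\sqrt{\frac m\theta}+\max\frac{\min\{b,\,m/\theta\}}{a},\qquad
\Psi=\max\frac{\min\{b,\sqrt m\}}{a},\qquad
\Psi^*=\max\frac{m^{1/4}\sqrt{\min\{b,\sqrt m\}}}{a}.
$$

Our main result concerns one pass. Error $\eta/20$ requires $\Omega(\Phi)$ space (Theorems 2.1 and 2.2), and error $2\eta$ is achievable in $\tilde O(\eta^{-2}(\Phi+m^{1/4}))$ space (Theorem 3.2). If $\theta\le\sqrt m$, then $m^{1/4}\le\Phi$. Thus, for constant $\eta$, the two space bounds match for **every threshold oracle with $\theta\le\sqrt m$**.

With $P$ passes, error $1/10$ requires $\Omega(\Psi/P)$ space, even with a degree oracle (Theorem 2.3). Two passes achieve error $\epsilon$ in $\tilde O(\epsilon^{-2}\Psi^*)$ space (Theorem 3.3). Neither of our algorithms needs a degree oracle or an estimate of $T$.

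Table 2 gives some consequences. In these examples $\theta$ does not depend on $\eta$, so the upper and lower bounds apply to the same error.

**Table 2.** Space bounds in this work, for any fixed error $\epsilon\le1/80$.

| Oracle | One pass | Any constant number $\ge2$ of passes |
|---|---|---|
| edge-triangle | $\tilde\Theta(m)$ | $\tilde\Theta(\sqrt m)$ |
| edge-triangle + heavy-edge with threshold $2\le\lambda\le m/2$ | $\tilde\Theta(\lambda+m/\lambda)$ | $\tilde\Theta(\sqrt m/\lambda)$ if $\lambda\le m^{1/6}$; always $\Omega(m^{1/4})$ |
| edge-triangle + $\lfloor\log_2t_e\rfloor$ | $\tilde\Theta(\sqrt m)$ | $\tilde O(m^{1/4})$ |
| $\min\{t_e,\theta\}$ | $\tilde\Theta(m/\theta^2+\sqrt{m/\theta})$ if $\theta\le\sqrt m$ | $\tilde\Theta(\sqrt m/\theta)$ if $\theta\le m^{1/4}$ |

The second row is the error-free version of the combination used in the experiments of [9]. In the last row, the one-pass space falls quadratically in $\theta$ until $\theta=m^{1/3}$, and then only as a square root.

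## 2. Lower Bounds

In each construction Alice and Bob hold parts of a graph, and Alice's edges come first in the stream. One fixed table of oracle answers will be correct on every edge of every graph that can arise. The players can therefore simulate an algorithm, including its queries, by exchanging its memory.

To *attach $r$ pages* to an edge is to add $r$ new vertices, each adjacent only to its two endpoints. This raises the count of that edge by $r$, and every new edge has count 1. Pages are added by the player who holds the edge, from a fixed pool of names.

Let $[\theta,\beta]$ be the first wide cell, and put $g=\min\{\theta,\beta-\theta\}$. Then $\eta\theta\le g\le\theta$, and the oracle does not distinguish the counts $\theta$ and $\theta+g$. In each proof we may assume that the claimed bound exceeds a large constant.

### 2.1. A lower bound from octahedra

The edges of an octahedron can be partitioned into four faces in two ways, a fact known in design theory as the Pasch trade. Exchanging one partition for the other changes no edge count. We glue many octahedra along one face, so that the exchange affects only the three edges of that face.

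Let $\Gamma$ have vertices $u_j,v_j,w_j$ for $0\le j\le g+1$. Two vertices with different letters are adjacent if their indices are equal or one of the indices is 0. The three edges of $u_0v_0w_0$ are the *spine edges*, and there are $9(g+1)$ other edges.

The indices of any triangle lie in a set $\{0,j\}$. Call the triangle *even* or *odd* according to its number of nonzero indices. Then:

- There are $3g+4$ even triangles and $4g+4$ odd triangles.
- A spine edge lies in one even triangle and $g+1$ odd triangles.
- Every other edge lies in one even triangle and one odd triangle.

Orient the edges cyclically by letters, $u\to v\to w\to u$. Let $\sigma(e)=1$ if the tail of $e$ has nonzero index, and $\sigma(e)=0$ otherwise. Modulo 2, the sum of $\sigma$ around a triangle is its parity.

**Theorem 2.1.** *For every threshold oracle, a one-pass algorithm with error $\eta/20$ needs $\Omega(\sqrt{m/\theta})$ space. This holds even with a degree oracle, and even on graphs in which all but $O(m/\theta)$ edges lie in exactly one triangle.*

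*Proof.* Take an instance $(x,\rho,y)$ of Boolean Hidden Matching with $n=4\lfloor m/(168\theta)\rfloor$ and answer $z$.

Form a graph $B$ on the vertices $u_j$, $v_j^i$, $w_j^i$, where $i\in[n]$. It is the union of $n$ copies of $\Gamma$, the $i$-th of which uses the vertices $u_j$, $v_j^i$, $w_j^{\rho(i)}$. The copies are edge-disjoint. Every triangle of $B$ contains a $vw$-edge, and hence lies in one copy.

Label the edges by elements of $\mathbb Z_2$:

- An edge $e$ joining a $u$-vertex to some $v_j^i$ or $w_j^i$ gets the label $\sigma(e)+x_i$. These edges do not depend on $\rho$, and belong to Alice.
- A $vw$-edge $e$ of the $i$-th copy gets the label $\sigma(e)+y_i$. These edges belong to Bob.

Since $x_i+x_{\rho(i)}+y_i=z$, the labels around a triangle sum to its parity plus $z$.

Now replace each vertex $p$ by $(p,0)$ and $(p,1)$. Replace each edge $pq$ with label $\ell$ by the two edges joining $(p,\alpha)$ to $(q,\alpha+\ell)$, for $\alpha\in\mathbb Z_2$. A triangle of $B$ with label sum 0 becomes two triangles, and one with label sum 1 becomes a hexagon. There are no other triangles, so exactly the triangles of parity $z$ survive. Finally, attach $\theta-1$ pages to each of the $6n$ edges arising from spine edges.

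These $6n$ edges have count $\theta+zg$, and every other edge has count 1. The oracle can therefore answer $[\theta,\beta]$ on pairs of vertices of index 0, and the cell containing 1 on all other pairs. The degree of each vertex is also independent of the inputs.

The graph has $2n(9g+6\theta+6)\le42n\theta\le m$ edges, and

$$T=2n(3g+3\theta+1+zg)\le16n\theta .$$

The two possible values of $T$ differ by $2ng\ge2n\eta\theta$, which exceeds $2\cdot(\eta/20)\cdot16n\theta$. An estimate with error $\eta/20$ thus determines $z$, and Lemma 1.3(a) applies. ∎

The use of Boolean Hidden Matching for triangles comes from Kallaugher and Price [10]. The new ingredient is $\Gamma$, which changes the total while keeping the small counts fixed.

### 2.2. A lower bound from a long cell

The second term of $\Phi$ comes from an Index reduction in the style of [3, 4]. We encode a bit so that Bob can read it while the counts of most of his edges stay equal to 1.

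A *block* has vertices $u_j,v_j$ for $0\le j\le g$. It encodes 0 by the $g$ edges $u_jv_j$, and encodes 1 by the $2g$ edges $u_0v_j$ and $u_jv_0$, where $1\le j\le g$. In both cases the block is bipartite and every vertex of nonzero index has degree 1.

**Theorem 2.2.** *For every threshold oracle and each of its cells $[a,b]\neq\{0\}$, a one-pass algorithm with error $\eta/20$ that uses only this oracle needs $\Omega(\min\{b,m/\theta\}/a)$ space.*

*Proof.* Put $D=\min\{b-a,\lfloor m/(17\theta)\rfloor\}$ and $n=\lfloor D/a\rfloor$, so that $n=\Omega(\min\{b,m/\theta\}/a)$. Take an instance $(x,i)$ of Index.

For each bit of $x$, Alice builds two blocks, one encoding the bit and one encoding its complement. All blocks are disjoint, and they have $3gn$ edges in total. She attaches $a$ pages to each of these edges.

Bob adds $D$ new vertices, called *probes*, and joins each to all $2g+2$ vertices of the block encoding $x_i$. He attaches $\theta$ pages to every edge from a probe to $u_0$ or $v_0$.

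A block edge has count $a$ or $a+D\le b$. An edge from a probe to a vertex of index 0 has count $\theta$ or $\theta+g$. Every other edge has count 1. Hence the oracle answer depends only on the roles of the two endpoints.

The number of edges is $3gn(2a+1)+D(2g+2+4\theta)\le17\theta D\le m$, and

$$T=3gna+2\theta D+gD(1+x_i)\le7\theta D .$$

The two possible values differ by $gD\ge\eta\theta D$. An estimate with error $\eta/20$ therefore determines $x_i$, and Lemma 1.3(b) applies. ∎

### 2.3. A lower bound for several passes

Here it suffices to pad the Disjointness construction of [2, 6].

**Theorem 2.3.** *For every threshold oracle, a $P$-pass algorithm with error $1/10$ needs $\Omega(\Psi/P)$ space, even with a degree oracle.*

*Proof.* Let $[a,b]$ attain the maximum in $\Psi$. Put $r=\lfloor\min\{b,\sqrt m\}/3\rfloor$ and $n=4\lfloor r/(4a)\rfloor$, and take an instance $(x,y)$ of Disjointness.

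Use disjoint sets $A_0,A_1,B_0,B_1$ of size $r$ and $C_1,\dots,C_n$ of size $a$. Alice joins $A_1$ completely to $B_1$, and each $C_i$ completely to $A_{x_i}$. Bob joins each $C_i$ completely to $B_{y_i}$. The resulting graph $G_0$ has at most $5r$ vertices, $r^2+2nar\le3r^2$ edges, and $ar^2\sum_i x_iy_i$ triangles. Its degrees are fixed, because the weights of $x$ and $y$ are fixed.

Add $a$ pairwise nonadjacent vertices, each joined to all of $G_0$. There are now at most $8r^2\le m$ edges. An edge of $G_0$ has count $a$, $2a$ or $a+r$, and these lie in $[a,b]$. The count of a new edge is the degree in $G_0$ of its old endpoint. Thus both oracles are independent of the inputs.

The number of triangles is $T_0$ or $T_0+ar^2$, where $T_0=a(r^2+2nar)\le3ar^2$. Error $1/10$ distinguishes these values. The simulation sends $2P-1$ memory states, so Lemma 1.3(c) finishes the proof. ∎

These graphs have $\Delta\le5r$. For the edge-triangle oracle, where $a=1$, the bound is therefore both $\Omega(\sqrt m/P)$ and $\Omega(\Delta/P)$. For small constant error, Theorems 2.2 and 2.3 of [9] are thus optimal in $\Delta$ and in $m$ respectively, up to logarithmic factors.

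## 3. Algorithms

Both algorithms ignore edges with $t_e=0$. From now on, edges and degrees refer to the remaining graph. Let $L=\sum_e a_e$, so that $L\le3T$. If $L=0$, the output is 0.

We assume that the power of two $M$ with $L\le M<2L$ is known. In particular, $M<6T$. To remove the assumption, run a copy for every power of two up to $2m^2$, compute $L$ alongside them, and use the correct copy at the end. A copy is stopped if it exceeds 100 times the expected space bound proved below. By Markov's inequality, this happens to the correct copy with probability at most $1/100$.

### 3.1. A weighted sampler

Jayaram and Kallaugher [8] sample vertices first and then edges at the sampled vertices. We run their scheme at several rates, and weight the edges by the oracle answers, in the spirit of [5].

Suppose that the stream determines, for each triangle $\tau$, a coefficient $c(\tau)\in[-1,1]$ and one vertex called its *centre*. The two edges at the centre are its *legs*, and the third is its *closing edge*. We wish to estimate $\sum_\tau c(\tau)$.

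The *level* of two adjacent edges $e,f$ is the power of two $k$ with $k/2<a_ea_f\le k$. The level of a triangle is that of its legs. There are $O(\log m)$ levels. Given powers of two $K,s\ge1$ and weights $\omega_e>0$ determined by the cells, put

$$
r_e=\frac{K(sa_e+\omega_e)}M,\quad
p_k=\min\Big\{1,\frac{Ks^2k}M\Big\},\quad
q_{e,k}=\min\Big\{1,\frac{r_e}{p_k}\Big\},\quad
\pi=\min\Big\{1,\frac K{2M}\Big\}.
$$

**Algorithm 1** Weighted Sampler.

1. *Initialization.* Independently for each level $k$, activate each vertex with probability $p_k$, using a pairwise independent hash function. Set $S_k=\emptyset$.
2. *Store$(e)$.* For each $k$ and each endpoint $u$ of $e$ active at level $k$, add $(u,e)$ to $S_k$ with probability $q_{e,k}$.
3. *Close$(vw)$.* For each $u$ with $(u,uv),(u,uw)\in S_k$, where $k$ is the level of $uv,uw$, keep $(u,vw)$ with probability $\pi/(p_kq_{uv,k}q_{uw,k})$.
4. *Output.* Return $Y=\pi^{-1}\sum c(uvw)$, summed over the kept pairs $(u,vw)$ for which $u$ is the centre of $uvw$.

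Steps 2 and 3 use fresh coins. Let $T_{u,k}$ count the triangles with $c\ne0$, centre $u$ and level $k$. Let $\ell_e$ count the triangles with $c\neq0$ that have $e$ as a leg.

**Lemma 3.1.** *Suppose that Store and Close are each called once on every edge, and that Store is called on the legs of each triangle before Close is called on its closing edge. Suppose also that, for some $\Lambda\ge s$,*

*(A) $T_{u,k}\le9s^2k$ for all $u,k$;*

*(B) $\sum_e\ell_e^2/\omega_e=O(T)$;*

*(C) $T+\sum_e\omega_e=O(\Lambda M)$.*

*Then $\mathbb E[Y]=\sum_\tau c(\tau)$ and $\mathrm{Var}[Y]=O(T^2/K)$. The expected number of stored and kept pairs is $O(K\Lambda\log m)$.*

*Proof.* We first check that the probability in step 3 is at most 1. Let $e,f$ have level $k$. If $q_{e,k}$ and $q_{f,k}$ are both less than 1, then

$$p_kq_{e,k}q_{f,k}=\frac{r_er_f}{p_k}\ge\frac{Ka_ea_f}{kM}\ge\pi .$$

If exactly one is less than 1, the product is $r_e$ or $r_f$. If neither is, the product is $p_k$. All three values are at least $\pi$.

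Each triangle is therefore kept at its centre with probability exactly $\pi$, which gives the expectation. Let $I_\tau$ be the indicator of this event divided by $\pi$. Then $\mathrm{Var}[I_\tau]=1/\pi-1\le2M/K$.

Triangles with different centres or levels are uncorrelated. For distinct triangles with the same centre and the same level $k$, the value of $\mathbb E[I_\tau I_{\tau'}]$ is $1/(p_kq_{e,k})$ if they share a leg $e$, and $1/p_k$ otherwise. Moreover,

$$0\le\frac1{p_k}-1\le\frac M{Ks^2k},\qquad 0\le\frac1{p_kq_{e,k}}-\frac1{p_k}\le\frac1{r_e}\le\frac M{K\omega_e}.$$

Using (A), (B) and $M<6T$, we obtain

$$\mathrm{Var}[Y]\le\frac MK\Big(2T+\sum_{u,k}\frac{T_{u,k}^2}{s^2k}+\sum_e\frac{\ell_e^2}{\omega_e}\Big)=O(T^2/K).$$

Finally, $\mathbb E|S_k|\le2\sum_er_e$, and at most $3\pi T$ pairs are kept in expectation. By (C), both quantities are $O(K\Lambda)$. ∎

### 3.2. An algorithm with one pass

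Some triangles are too expensive to sample in one pass, such as those formed by one vertex of high degree and two of low degree. We account for them through the oracle answers and sample only a correction term.

An edge is *early at* its endpoint $u$ if at least $\sqrt m$ further edges at $u$ arrive after it. An edge is *marked* if it is narrow and early at exactly one endpoint. Define

$$c(\tau)=1-\tfrac12\,(\text{number of marked edges of }\tau).$$

Counting incidences between triangles and marked edges gives

$$T=\frac12\sum_{e\text{ marked}}t_e+\sum_\tau c(\tau).\tag{1}$$

The centre of a triangle is the vertex shared by its first two edges in the stream. Let $s$ be the least power of two with $s^2\ge\max\{m/\theta,\sqrt m\}$, and put $\omega_e=2a_e+\min\{b_e,m/\theta\}$.

**Algorithm 2** One-Pass Algorithm.

1. When $e$ arrives, call Close$(e)$ and then Store$(e)$.
2. Independently add $e$ to a set $F$ with probability $\gamma_e=\min\{1,Ka_e/M\}$.
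3. If $e$ was stored, closed a kept triangle, or was added to $F$, count the later edges at each of its endpoints. These counters determine whether $e$ is marked.
4. Return $X+Y$, where $X=\frac12\sum a_e/\gamma_e$ over the marked edges of $F$.

**Theorem 3.2.** *For every threshold oracle, there is a one-pass algorithm with error $2\eta$ that uses $\tilde O(\eta^{-2}(\Phi+m^{1/4}))$ space.*

*Proof.* Call an edge $uw$ *regular at $u$* if it is early at $u$ and $w$ has degree at most $\sqrt m$. In that case no edge is early at $w$.

At most $\lceil\sqrt m\rceil$ edges at $u$ are not early there, and fewer than $2\sqrt m$ vertices have degree above $\sqrt m$. Hence at most $4\sqrt m$ edges at $u$ are irregular at $u$.

A triangle $uvw$ has exactly two marked edges, and so has coefficient zero, in each of the following situations:

(i) $uv$ and $uw$ are narrow and regular at $u$;

(ii) $uv$ is wide, $uw$ is narrow and regular at $u$, and $vw$ is narrow and regular at $v$.

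We verify the conditions of Lemma 3.1 with $\Lambda=\Phi+s$.

*Condition (A).* Consider the triangles counted by $T_{u,k}$. Those with a wide leg exist only if $k\ge\theta$. Their closing edges are distinct, so there are at most $m\le s^2k$ of them.

By (i), each remaining triangle has a narrow leg $e$ that is irregular at $u$. This leg satisfies $t_e\le2a_e\le2k$. There are thus at most $8\sqrt m\,k\le8s^2k$ remaining triangles.

*Condition (B).* Call $e$ *covered* if $t_e\le\omega_e$. A covered edge contributes at most $t_e$ to the sum in (B). An uncovered edge has $b_e>\omega_e$, so it is wide and

$$\omega_e=2a_e+m/\theta\ge\max\{m/\theta,\ 2\sqrt m\}.$$

For a wide edge $e$, let $t'_e$ count the triangles on $e$ that contain another wide edge. Let $d_u$ be the degree of $u$, let $h_u$ be the number of wide edges at $u$, and let $h\le M/\theta$ be the total number of wide edges. Then

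$$t'_{uv}\le\min\{h_u,d_v\}+\min\{h_v,d_u\},$$

so $(t'_{uv})^2\le2(h_ud_v+h_vd_u)$. Summing over the wide edges gives at most $2(\sum_uh_u)(\sum_vd_v)\le8hm$. Therefore

$$\sum_{e\text{ uncovered}}\frac{(t'_e)^2}{\omega_e}\le8h\theta\le8M.\tag{2}$$

Let $e=uv$ be uncovered. By (ii), a triangle $uvw$ with nonzero coefficient and no second wide edge has $uw$ irregular at $u$ or $vw$ irregular at $v$. Hence $\ell_e\le t'_e+\min\{t_e,8\sqrt m\}$, and

$$\frac{\ell_e^2}{\omega_e}\le\frac{2(t'_e)^2}{\omega_e}+8t_e .$$

By (2), the sum in (B) is at most $16M+24T=O(T)$.

*Condition (C).* The definition of $\Phi$ gives $\omega_e\le(2+\Phi)a_e$, so $\sum_e\omega_e\le(2+\Phi)M$.

At most $\sum_e\omega_e$ triangles contain a covered edge. The others have three uncovered, hence wide, edges, so their number is at most $\sum_{e\text{ uncovered}}t'_e$. Since $t'_e\le\omega_e+(t'_e)^2/\omega_e$, inequality (2) gives $T\le2\sum_e\omega_e+8M=O(\Phi M)$.

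*Accuracy and space.* We have $\mathbb E[X]=\frac12\sum_{e\text{ marked}}a_e$. Marked edges are narrow, so this differs from the first term of (1) by at most $\frac\eta2\sum_ea_e\le\frac32\eta T$. Also $\mathrm{Var}[X]\le ML/K=O(T^2/K)$, and $\mathbb E|F|\le K$.

Choose $K=\Theta(\eta^{-2})$ sufficiently large. By Lemma 3.1 and Chebyshev's inequality, both $X$ and $Y$ are within $\eta T/4$ of their means with probability at least $0.9$. By (1), the error is then at most $2\eta T$. Each stored item takes $O(\log m)$ bits, and $\Lambda=O(\Phi+m^{1/4})$. ∎

### 3.3. An algorithm with two passes

A second pass lets us choose the centres freely. As in [2, 9], order the vertices by degree, breaking ties by name. Every vertex has at most $\sqrt{2m}$ neighbours above it in this order. Let the centre of a triangle be its lowest vertex, and put $c(\tau)=1$. Set $\omega_e=\min\{b_e,\lfloor2\sqrt m\rfloor\}$, and let $s$ be the least power of two with $s\ge\Psi^*$.

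The first pass calls Store on every edge. The second pass calls Close on every edge and counts the degrees of all endpoints of stored edges. These degrees identify the centres of the kept triangles. The output is $Y$.

**Theorem 3.3.** *For every threshold oracle and every $0<\epsilon<1$, there is a two-pass algorithm with error $\epsilon$ that uses $\tilde O(\epsilon^{-2}\Psi^*)$ space.*

*Proof.* If $e$ is a leg, then the centre is its lower endpoint, and the third vertex is a higher neighbour of that endpoint. Thus $\ell_e\le\omega_e$. Since $\sum_e\ell_e=2T$, condition (B) holds.

We also have $2T\le\sum_e\omega_e\le2\Psi M$ and $\Psi\le\Psi^*\le s$. This gives (C) with $\Lambda=s$.

A triangle of level $k$ has a leg $e$ with $a_e^2\le k$. By the definition of $\Psi^*$, this leg satisfies

$$\ell_e\le2\min\{b_e,\sqrt m\}\le\frac{2s^2a_e^2}{\sqrt m}\le\frac{2s^2k}{\sqrt m}.$$

At most $2\sqrt m$ edges are legs of triangles with a given centre, so $T_{u,k}\le4s^2k$, which gives (A). Apply Lemma 3.1 and Chebyshev's inequality with $K=\Theta(\epsilon^{-2})$. ∎

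## 4. Conclusion

We have determined the worst-case one-pass space of triangle counting for every threshold oracle with $\theta\le\sqrt m$ and constant $\eta$, up to logarithmic factors and a constant factor in the error. The octahedral construction shows that exact counts on nearly all edges can leave the total hard to estimate. Identity (1) shows how to use such counts optimally in this range.

Three questions remain open. For $\theta>\sqrt m$, we place the one-pass space only between $\Omega(\sqrt{m/\theta})$ and $\tilde O(m^{1/4})$. With an additional degree oracle, Theorem 2.1 still applies, but Theorem 2.2 does not cover that case. Finally, for the edge-triangle oracle with the best single heavy-edge threshold, the constant-pass space lies between $\Omega(m^{1/4})$ and $\tilde O(m^{1/3})$, and we have not determined the exponent.

## References

[1] Z. Bar-Yossef, R. Kumar, and D. Sivakumar, *Reductions in streaming algorithms, with an application to counting triangles in graphs*, SODA, 2002.

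[2] S. K. Bera and A. Chakrabarti, *Towards tighter space bounds for counting triangles and other substructures in graph streams*, STACS, 2017.

[3] V. Braverman, R. Ostrovsky, and D. Vilenchik, *How hard is counting triangles in the streaming model?*, ICALP, 2013.

[4] L. Bulteau, V. Froese, K. Kutzkov, and R. Pagh, *Triangle counting in dynamic graph streams*, Algorithmica, 76 (2016).

[5] J. Y. Chen, T. Eden, P. Indyk, H. Lin, S. Narayanan, R. Rubinfeld, S. Silwal, T. Wagner, D. P. Woodruff, and M. Zhang, *Triangle and four cycle counting with predictions in graph streams*, ICLR, 2022; arXiv:2203.09572.

[6] G. Cormode and H. Jowhari, *A second look at counting triangles in graph streams (revised)*, Theoretical Computer Science, 683 (2017).

[7] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, *Exponential separations for one-way quantum communication complexity, with applications to cryptography*, STOC, 2007.

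[8] R. Jayaram and J. Kallaugher, *An optimal algorithm for triangle counting in the stream*, APPROX/RANDOM, 2021; arXiv:2105.01785.

[9] H. Jowhari and A. Rahmati, *Space-efficient algorithms for counting triangles in data streams using trained oracles*, Computational Methods for Differential Equations, DOI:10.22034/cmde.2025.65909.3060.

[10] J. Kallaugher and E. Price, *A hybrid sampling scheme for triangle counting*, SODA, 2017.

[11] I. Kremer, N. Nisan, and D. Ron, *On randomized one-round communication complexity*, Computational Complexity, 8 (1999).

[12] A. A. Razborov, *On the distributional complexity of disjointness*, Theoretical Computer Science, 106 (1992).

[13] P. Sawettamalya and H. Yu, *Gap-majority lemmas in communication complexity*, arXiv:2607.07396, 2026.

[14] E. Verbin and W. Yu, *The streaming complexity of cycle counting, sorting by reversals, and other problems*, SODA, 2011.
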